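\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\cG{\mathcal G}
\def\cT{\mathcal T}
\def\cB{\mathcal B}
\def\cD{\mathcal D}
\def\sL{\mathsf L}
\def\one{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fit}{fit}

\begin{document}
\title{The Price of Weighting When the Covariate Distribution Must Be Learned}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighting methods estimate a treatment effect with weights that do not depend on the outcomes. When the covariate density of the controls is known, this restriction costs nothing in the minimax rate over H\"older classes. We show that it can cost a power of the sample size when the density must be learned, and we compute that power. In our model the log-density of the $d$ covariates has interactions of order at most $\kappa$ and no smoothness. For every pair of smoothness levels below the root-$n$ regime, we find the critical $\kappa$ up to which the known-density rate is attainable, both for weighting estimators and for all estimators. The two values differ when the response is much rougher than the propensity score. Between them we determine the exact minimax exponent of weighting. The known-density rate is attainable at all smoothness levels if and only if $\kappa<(2\sqrt3-3)d$, and by weighting if and only if $\kappa\le 7d/16$, for $\kappa\ge2$.
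\end{abstract}

\section{Introduction}

To remove confounding in an observational study, one often reweights the controls so that they resemble the treated. The weights are chosen without looking at the outcomes, which separates design from analysis and lets one set of weights serve many outcomes. Inverse probability weighting, matching and direct balancing all have this form (Hirano et al., 2003; Zubizarreta, 2015).

Yu and Wang (2020) asked how well weighting can do when the response and the ideal weights have low H\"older smoothness, $\alpha$ and $\beta$. They transform the control covariates to a uniform distribution and then undersmooth. With $s=\alpha+\beta<d/2$, their weights attain the minimax mean squared error
\begin{equation}\label{eq:known}
n^{-4s/(d+2s)}.
\end{equation}
For this, the control density must be known or accurately estimated from extra samples. They also propose data-driven transformers and note that independence among the covariates makes these easier to build. For a transformer built from the sample at hand, they give only a consistency result.

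Higher-order influence functions attain \eqref{eq:known} when the density is unknown but smooth enough (Robins et al., 2008, 2017). Without density smoothness, root-$n$ estimation is possible for $s>d/2$ (Liu et al., 2017), but the available rates for $s<d/2$ are slower than \eqref{eq:known} (Robins et al., 2008; McClean et al., 2024). Recent work proves that rough designs do slow the estimation of a variance (Aronow and Lopatto, 2026), a conditional effect (Hou and Li, 2026) and an expected conditional covariance (Park, 2026). These results leave the question about weighting open: does it remain optimal once the covariate distribution has to be learned?

We show that it does not. We study densities whose logarithm is a sum of bounded measurable functions of $\kappa$ covariates each. This covers group-wise independence, pairwise interaction models and Markov random fields with an unknown graph. The minimax rate is \eqref{eq:known} up to an explicit critical order $\kappa_*$ and polynomially slower beyond it. For $\alpha<\beta$, weighting has its own critical order $\kappa_0\le\kappa_*$. When $\kappa_0<\kappa<\kappa_*$ and $\kappa\geq2$, the best weighting estimator has risk
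\[
n^{-4s/(d+2s+2e_\kappa)+o(1)},\qquad e_\kappa=\frac{\kappa-\kappa_0}{1+12\beta/d}.
\]
The loss applies to all real weights, including negative ones. It already occurs for three covariates that form a Markov chain. The optimal estimator avoids it by using products of nearby outcomes to decide which features of the covariate density to fit. We know of no earlier separation of this kind for the average effect over H\"older classes.

Several tools are borrowed. The truncated third-order correction is due to Robins et al.\ (2008, 2017), and the use of separate folds for the nuisance functions follows Newey and Robins (2018). We use Maurey's sampling argument (Pisier, 1981), the erasure comparison of Polyanskiy and Wu (2017), and the idea of Shah and Peters (2020) of hiding a variable in the fine digits of another. The role of clique size in estimating Lipschitz Markov densities was found by Vandermeulen et al.\ (2024).

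Section~\ref{sc:set} gives the setting, Section~\ref{sc:est} the estimators and Section~\ref{sc:theo} the results. The proofs are in the Supplement Material.

\section{Problem Setting and Weighting Methods}\label{sc:set}

\subsection{Problem Setting and Notations}

We observe $n$ controls $(X_i,Y_i)$ and the covariates of $n$ treated units, all independent. On $[0,1]^d$, the control covariates have density $f$ and the treated covariates have density $wf$. Thus $w$ is the ideal weight, proportional to the propensity odds. With $\mu(x)=\EE(Y\mid X=x)$, the target is
\[
\mu_{CT}=\int \mu wf .
\]
Under ignorability, the average effect on the treated is the treated mean minus $\mu_{CT}$, and the treated mean is estimable at the parametric rate.

Fix $M,B>1$. We assume that $\Var(Y\mid X)\le1$ and that $\mu$ and $w$ have H\"older norms of orders $\alpha>0$ and $\beta>0$ at most $M$. Smoothness refers to the original coordinates. Yu and Wang impose it after transformation, and the two conventions agree for uniform $f$. The density belongs to
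\[
\cG_\kappa=\Big\{\text{densities } f(x)=\prod_{S\subset\{1,\dots,d\},\,|S|=\kappa}g_S(x_S):\ g_S \text{ measurable},\ B^{-1}\le g_S\le B\Big\}.
\]
No estimator of $f$ is uniformly consistent in $L^2$ on this class. All results also hold for the larger class of densities that are mixtures of such products, which allows latent variables.

A \emph{weighting estimator} is $\sum_iW_iY_i$, where the real numbers $W_i$ depend on the $2n$ covariates and possibly on independent randomization. Let $R_n$ be the minimax mean squared error over all estimators, and $R_n^W$ that over weighting estimators.

Throughout, $s=\alpha+\beta<d/2$, $s_+=\max(\alpha,\beta)$ and $s_-=\min(\alpha,\beta)$. Put
\[
a=\frac{s_+}d,\quad b=\frac{s_-}d,\quad L=\frac d2-s,\quad \rho=aL,\quad \lambda=\min\Big\{\frac{2a}{1+2a},\frac13\Big\}.
\]
The two critical orders are
\begin{equation}\label{eq:crit}
\kappa_0=\frac d2+s-4\rho,\qquad \kappa_*=\kappa_0+4\lambda(\rho-2s_-)_+ .
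\end{equation}
We also write
\[
r_n(e)=n^{-4s/(d+2s+2e)},\qquad e_\kappa=\frac{(\kappa-\kappa_0)_+}{1+12a},
\]
so that \eqref{eq:known} is $r_n(0)$. Constants $c,C>0$ do not depend on $n$ or on the unknown law, and $n$ is taken large.

\subsection{A Warm-Up Example}

This subsection is only motivation. Let $d=3$ and $f=g_{12}(x_1,x_2)g_{13}(x_1,x_3)$. The rate \eqref{eq:known} uses a bandwidth $h\ll n^{-1/d}$, and only the histogram of $f$ at this bandwidth matters. The histogram need not be Markov, because the fine digits of $x_1$ act as a latent variable. It is, however, within $r^{-1/2}$ of a mixture of $r$ Markov tables, which has about $rh^{-2}$ parameters. Optimizing over $r$ shows that it can be learned to accuracy $\Delta=(h^{-2}/n)^{1/4}$.

The main bias that cannot be removed at an affordable variance is the integral of three factors. They are the smoother of $\mu,w$ at resolution $n^{-1/d}$, the rougher one at resolution $h$, and the histogram error. Comparing its size $n^{-a}h^{s_-}\Delta$ with $h^s$ gives $\kappa_0$.

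The bias is this large only if the oscillations of the rougher function copy the histogram error. Large oscillations of that kind can be detected from products of nearby observations, and the density can then be refitted in the relevant directions. This gives $\kappa_*$. When the rougher function is $\mu$, the products are $Y_iY_j$, which a weighting estimator cannot use.

\section{Estimation with a Fitted Covariate Density}\label{sc:est}

\subsection{A Weighting Estimator}

Fix $e\in[0,L/5]$ with $\kappa<d/2+s+e$, and a small $\epsilon>0$. Let $k_j=2^{jd}$. Choose $J$ and $j_0$ with
\[
h=2^{-J}\asymp n^{-2/(d+2s+2e)},\qquad k_{j_0}\asymp n^{1-\epsilon},
\]
and put $k=k_J$. Then $h^{2s}\asymp r_n(e)$. Levels $i,j$ range over $j_0,\dots,J$. Let $V_j$ consist of the functions that are polynomials of degree at most $\lceil s\rceil$ on each dyadic cube of side $2^{-j}$. Let $P_j$ be the Lebesgue-orthogonal projection onto the same space with degree $2\lceil s\rceil$. Set
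\[
\Delta_j=(2^{j\kappa}/n)^{1/4},\qquad \Delta=\Delta_J .
\]

Split the data into a fixed number of folds with independent Poisson sizes of mean $n'=cn$. If the data run out, which has exponentially small probability, return zero. We may therefore treat the folds as independent Poisson processes. A fold gives the measure $\hat F=\sum\delta_{X_i}/n'$, or $\hat F^Y=\sum Y_i\delta_{X_i}/n'$, or the treated analogue $\hat F^T$. Their means have densities $f$, $\mu f$ and $wf$. Each occurrence in a definition below uses a fresh fold, except that the same folds serve all pairs $(i,j)$.

For a positive semidefinite operator $\cT$, let $\fit(\cT)$ minimize $\int g\,\cT g-2\hat F(\cT g)$ over $g\in\cG_\kappa$, to within $1$. Our criteria depend continuously on the finite-dimensional vector $P_Jg$, so a measurable choice exists.

\begin{proposition}\label{pr:fit}
(a) The set $P_j\cG_\kappa$ lies in the convex hull of a set $\mathcal A_j$ of at most $\exp(C2^{j\kappa})$ functions in the range of $P_j$, each bounded by $C$.

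(b) Let $\cT$ be a sum of at most two operators $\Delta_j^{-2}\cT_j$. Suppose that $\cT_j$ is positive semidefinite, with a kernel that is bounded by $Ck_j$ and vanishes unless both arguments lie in the same level-$j$ cube. Then $g=\fit(\cT)$ satisfies $\int(g-f)\cT(g-f)\le C$ with probability $1-O(n^{-3})$.
\end{proposition}

\begin{proposition}\label{pr:pilot}
There are independent estimators $\hat\mu,\hat w\in V_{j_0}$, with $\hat\mu$ linear in the outcomes and $\hat w$ free of them, whose means $\bar\mu,\bar w$ satisfy
\[
\|\bar\mu-\mu\|_\infty\le Ck_{j_0}^{-\alpha/d},\qquad \|\bar w-w\|_\infty\le Ck_{j_0}^{-\beta/d}.
\]
Their pointwise second moments are bounded, and $\int g\hat\mu$ and $\int g\hat w$ have variance at most $C\|g\|_2^2/n$ for every $g$.
\end{proposition}

Let $\tilde f=\fit(\Delta^{-2}P_J)$ and $\langle g,g'\rangle=\int gg'\tilde f$. This is the uniform inner product after applying the uniform transformer of $\tilde f$. Let $\Pi_j$ be the corresponding projection onto $V_j$. Put $\nabla_{j_0}=\Pi_{j_0}$ and $\nabla_j=\Pi_j-\Pi_{j-1}$ for $j>j_0$. Define $\hat u,\hat v\in V_J$ by
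\[
\langle\hat u,g\rangle=\hat F^Y(g)-\hat F(\hat\mu g),\qquad
\langle\hat v,g\rangle=\hat F^T(g)-\hat F(\hat wg),\qquad g\in V_J .
\]
Call $(i,j)$ \emph{low} if $k_ik_j\le n^{3-3\epsilon}h^{2s}$, and \emph{high} otherwise. The estimator is
\begin{equation}\label{eq:est}
\hat\mu_{CT}=\hat F^T(\hat\mu)+\langle\hat u,\hat w\rangle+2\langle\hat u,\hat v\rangle
-\sum_{\rm low}\hat F(\nabla_i\hat u\,\nabla_j\hat v)
-\sum_{\rm high}\int\nabla_i\hat u\,\nabla_j\hat v\,f_{ij}.
\end{equation}
The \emph{basic} version takes $f_{ij}=\tilde f$. It is a weighting estimator.

\subsection{Refitting the Density}\label{sc:refit}

The \emph{refitted} version changes $f_{ij}$ on the high pairs in which the rougher function has the finer level. We describe it for $\alpha>\beta$ and $i<j$. For $\alpha<\beta$, exchange the two indices and use $\hat F^Y$ in place of $\hat F^T$. Only in that case is the result not a weighting estimator.

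Let $\cD$ be the set of averages of $\lceil\Delta^{-2}\log n\rceil$ elements of $\mathcal A_j-\mathcal A_j$, and put
\[
H_n=\log(n|\cD|^3)\le Cn\Delta^2\log n,\qquad \gamma_j=C_0k_j^{-b}.
\]
Call $(\delta_0,\delta_1,\delta_2)\in\cD^3$ admissible if $\delta_1$ and $\delta_2$ are within $2C_0\Delta$ of $\delta_0$ in supremum norm. Here $C_0$ is a large constant. On each level-$i$ cube $Q$, let $\omega=\Delta+\|\delta_0\|_Q$, where $\|g\|_Q^2=k_i\int_Qg^2$. Define
\[
\cB_g(\delta_1,\delta_2)=\int\omega^{-2}P_i(g\delta_1)P_i(g\delta_2).
\]
There are three steps.
\begin{enumerate}
\item Define $\hat g\in V_j$ by $\langle\hat g,g\rangle=\hat F^T(\nabla_jg)$, and let $\hat g'$ be an independent copy. For each admissible triple, clip
\[
Z_Q=k_i\int_Q\omega^{-2}P_i(\hat g\delta_1)P_i(\hat g'\delta_2)
\]
at $\pm(1+k_i/n)(k_i/H_n)^{1/2}$ and average over $Q$. Call the result $\hat\cB$.
\item Choose $\tilde g\in V_j$ with $\|\tilde g\|_\infty\le\gamma_j$ to minimize the largest value of $|\cB_{\tilde g}-\hat\cB|$ over admissible triples.
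\item With $\mathcal Wg=P_i(\tilde gP_jg)$, set
$f_{ij}=\fit\{\Delta_j^{-2}P_j+(\gamma_j\Delta_i)^{-2}\mathcal W^*\mathcal W\}$.
\end{enumerate}
The function $\tilde g$ need not be close to $\nabla_jw$. It only has to act in the same way on the possible errors of the fitted density.

\section{Theoretical Properties}\label{sc:theo}

We begin with the upper bounds. The last part uses the condition
\begin{equation}\label{eq:win}
e_\kappa\le\frac{a-b}{5a-b}\,L .
\end{equation}

\begin{theorem}\label{th:up}
Let $1\le\kappa\le d$.
\begin{enumerate}
\item[(i)] If $\kappa<\kappa_0$, then $R_n^W\le Cr_n(0)$.
\item[(ii)] If $\kappa<\kappa_*$, then $R_n\le Cr_n(0)$. If also $\alpha\ge\beta$, then $R_n^W\le Cr_n(0)$.
\item[(iii)] Under \eqref{eq:win}, $R_n^W\le n^{o(1)}r_n(e_\kappa)$.
\end{enumerate}
\end{theorem}

Since $\cG_\kappa$ contains the uniform density, $R_n\ge cr_n(0)$ always holds (Robins et al., 2009; Yu and Wang, 2020). The next theorem shows that the critical orders and the exponent in (iii) are also sharp.

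\begin{theorem}\label{th:low}
Let $2\le\kappa\le d$.
\begin{enumerate}
\item[(i)] If $\alpha<\beta$ and $0<e<\min(e_\kappa,L/3)$, then $R_n^W\ge r_n(e)$.
\item[(ii)] If $s_-\ge\rho$ and $0<e<\min(e_\kappa,L/3)$, then $R_n\ge r_n(e)$.
\item[(iii)] If $\kappa>\kappa_*$, then $R_n\ge r_n(e)$ for some $e>0$.
\end{enumerate}
These bounds hold for binary outcomes. They remain true if $f$ is known to factor over given sets of size $\kappa$ that cover all coordinates and have one coordinate in common.
\end{theorem}

Together the theorems give the exact price of weighting.

\begin{corollary}\label{co:gap}
Let $\kappa\ge2$, $\alpha<\beta$ and $\kappa_0<\kappa<\kappa_*$. Then $e_\kappa>0$ and
\[
R_n\asymp n^{-4s/(d+2s)},\qquad R_n^W=n^{-4s/(d+2s+2e_\kappa)+o(1)} .
\]
\end{corollary}

For example, take the Markov chain of the warm-up with $\beta=1$ and $\alpha<1/14$. Then $\kappa_0=11/6+7\alpha/3$ and $\kappa_*=37/18-7\alpha/9$. Corollary~\ref{co:gap} applies with $\kappa=2$ and $e_2=(1-14\alpha)/30$.

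The theorems also give exact exponents beyond $\kappa_*$. For $\kappa\geq2$ and under \eqref{eq:win}, the rate $n^{o(1)}r_n(e_\kappa)$ is minimax among weighting estimators if $\alpha<\beta$. It is minimax among all estimators if $s_-\ge\rho$, which holds whenever $\alpha$ and $\beta$ are within a factor of two.

Finally, we can say how much dependence is harmless at every smoothness level.

\begin{corollary}\label{co:univ}
Let $2\le\kappa\le d$, and let $\alpha,\beta>0$ range over $\alpha+\beta<d/2$.
\begin{enumerate}
\item[(i)] $R_n\asymp r_n(0)$ for all $\alpha,\beta$ if and only if $\kappa<(2\sqrt3-3)d$.
\item[(ii)] $R_n^W\asymp r_n(0)$ for all $\alpha,\beta$ if and only if $\kappa\le7d/16$.
\item[(iii)] Each of these relations holds for all $\alpha=\beta$ if and only if $\kappa\le d/2$.
\end{enumerate}
\end{corollary}

In particular, with five or more covariates, arbitrary bounded pairwise interactions cost nothing in the rate. No extra control samples and no density smoothness are needed.

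\section{Concluding Remarks}

The optimality of weighting under a known covariate density does not extend to a density that must be learned. A rough response carries information about which errors in the density matter, and outcome-free weights cannot use it. When the response is at least as smooth as the weights, weighting keeps the known-density rate up to the same critical order as any other method.

We have not determined the minimax exponent for every $\kappa>\kappa_*$, nor the risk up to constants at the critical orders. The estimators use the smoothness levels and search over exponentially large sets. It is open whether adaptive or polynomial-time procedures have the same critical orders.

\appendix
\section*{Supplement Material}

\section{Proofs of the Upper Bounds}

\subsection{Proof of Proposition~\ref{pr:fit}}

Write $m=2^{j\kappa}\le n$, and let $x_Q$ be the lower corner of a level-$j$ cube $Q$. Fix $z\in[0,1)^d$ and $g\in\cG_\kappa$. The array $(g(x_Q+2^{-j}z))_Q$ is a multi-affine function of $\binom d\kappa m$ numbers in $[B^{-1},B]$. It therefore lies in the convex hull of the set $\mathcal E$ of arrays obtained by setting each number to an endpoint, and $\log|\mathcal E|\le Cm$. This property is preserved by mixtures. Apart from upper and lower bounds on the densities, it is all that we use about $\cG_\kappa$.

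For $x\in Q$,
\[
P_jg(x)=\int K(2^j(x-x_Q),z)\,g(x_Q+2^{-j}z)\,dz,
\]
where the polynomials $K(\cdot,z)$ lie in a fixed polytope. The products of its vertices with arrays in $\mathcal E$ form $\mathcal A_j$. This proves (a).

Likewise, $\cT_jg(x)=\int T_z(x)g(x_Q+2^{-j}z)\,dz$ with $|T_z|\le C$. Writing $F=\EE\hat F$, we get
\[
\sup_g|(\hat F-F)(\cT_jg)|\le\int M_z\,dz,\qquad M_z=\max_{A\in\mathcal E}|(\hat F-F)(T_zA)|.
\]
The Poisson moment generating function gives $\EE\exp(\sqrt{nm}\,M_z)\le\exp(Cm)$. By the inequalities of Jensen and Markov, the supremum is at most $C\Delta_j^2$ with probability at least $1-\exp(-m)$. Comparing the criterion at $g=\fit(\cT)$ and at $f$ gives
\[
\int(g-f)\cT(g-f)\le1+2(\hat F-F)\{\cT(g-f)\}\le C.\qquad\qed
\]

\subsection{Proof of Proposition~\ref{pr:pilot}}

On a level-$j_0$ cube $Q$, let $\mathbf p$ be a rescaled basis of the polynomials and $\Sigma=k_{j_0}\int_Q\mathbf p\mathbf p^\top f$. The spectrum of $\Sigma$ lies in a known interval $[c,C]$. Let $\hat\Sigma_0,\dots,\hat\Sigma_m$ be empirical versions from separate folds, with $m=\lceil2/\epsilon\rceil$. For each fixed $q$, their errors have $L^q$ norm $O(\sqrt{k_{j_0}/n})$. Let $A$ be the inverse of $\hat\Sigma_0$ after clipping its spectrum to $[c,C]$, and set
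\[
\hat A=\sum_{t=0}^m\Big\{\prod_{l=1}^t(I-A\hat\Sigma_l)\Big\}A .
\]
Then $\EE(\hat A\mid A)=\{I-(I-A\Sigma)^{m+1}\}\Sigma^{-1}$. Hence
\[
\|\EE\hat A-\Sigma^{-1}\|\le C/n,\qquad \EE\|\hat A-\Sigma^{-1}\|^2\le Ck_{j_0}/n .
\]
On $Q$, put $\hat\mu=k_{j_0}\mathbf p^\top\hat A\hat F^Y(\mathbf p\one_Q)$. Its mean is within $C/n$ of the $L^2(f)$ projection of $\mu$, so Taylor's theorem gives the bias bound. The coefficient vectors are independent across cubes and have variance $O(k_{j_0}/n)$. This gives the variance bounds. Define $\hat w$ in the same way from $\hat F^T$ and new folds.\qed

\subsection{Variance and Bias}

Condition on $\tilde f$ and all $f_{ij}$, and put $f_{ij}=f$ on low pairs. All densities are bounded above and below. The projections onto $V_j$ therefore act cube by cube and are uniformly bounded in supremum norm.

Let $\mu'=\mu-\bar\mu$ and $w'=w-\bar w$, with $L^2(f)$ projections $\mu_J,w_J$ onto $V_J$. Define the self-adjoint operator $Eg=\Pi_J\{(1-f/\tilde f)g\}$ on $V_J$. Then
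\[
u:=\EE\hat u=(I-E)\mu_J,\qquad v:=\EE\hat v=(I-E)w_J .
\]
The supremum norms of $u,\mu_J$ are $O(k_{j_0}^{-\alpha/d})$, and those of $v,w_J$ are $O(k_{j_0}^{-\beta/d})$. Taylor's theorem gives
\begin{equation}\label{eq:tay}
\|\nabla_i\mu_J\|_\infty\le Ck_i^{-\alpha/d},\qquad\|\nabla_jw_J\|_\infty\le Ck_j^{-\beta/d}.
\end{equation}

\paragraph{Variance.} The vectors $\hat u,\hat v$ are independent. By Proposition~\ref{pr:pilot}, their covariance operators are at most $C/n$. For any two such vectors $X,X'$ and any operator $\mathcal K$,
\begin{equation}\label{eq:bil}
\Var\langle X,\mathcal KX'\rangle\le \frac{C\|\mathcal K\|_F^2}{n^2}+\frac{C\|\mathcal K\|^2}{n}(\|\EE X\|^2+\|\EE X'\|^2).
\end{equation}
Applied in $V_{j_0}$, this bounds the variances of the first two terms of \eqref{eq:est} by $C/n$.

Next, $\EE\{\nabla_i\hat u(x)\}^2\le C(1+k_i/n)$, and similarly for $\hat v$. Replacing $\hat F$ by its mean in one low term thus makes an error with mean square at most
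\[
Cn^{-1}(1+k_i/n)(1+k_j/n)\le Cn^{-\epsilon}h^{2s}.
\]
There are $O(\log^2n)$ terms. What remains of \eqref{eq:est} is $\langle\hat u,\mathcal K\hat v\rangle$, where $\mathcal K=2I-\sum_{i,j}\nabla_i(f_{ij}/\tilde f)\nabla_j$. We have $\|\mathcal K\|\le C\log^2n$. The blocks are orthogonal, so
\[
\|\mathcal K\|_F^2\le Ck+C\sum_{i,j}\min(k_i,k_j)\le Ck .
\]
Since $u,v$ are polynomially small and $k/n^2+1/n\le Ch^{2s}$, the total variance is $O(h^{2s})$.

\paragraph{Bias.} By Proposition~\ref{pr:fit}, outside an event of probability $O(n^{-2})$,
\[
\|P_J(f-\tilde f)\|_2\le C\Delta,\qquad \|P_{i\vee j}(f-f_{ij})\|_2\le C\Delta_{i\vee j}\ \text{ on refitted pairs}.
\]
The conditional risk is always $O(\log^4n)$, so events this rare can be ignored. Products of elements of $V_j$ lie in the range of $P_j$. It follows that
\begin{equation}\label{eq:E}
\|Eg\|_2\le C\Delta\|g\|_\infty,\qquad g\in V_J .
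\end{equation}

The first two terms of \eqref{eq:est} have total mean $\mu_{CT}-\int\mu'w'f$. The others have total mean
\[
\langle u,(I+E)v\rangle+\sum_{\rm high}\int\nabla_iu\,\nabla_jv\,(f-f_{ij}).
\]
Moreover,
\begin{align*}
\langle u,(I+E)v\rangle&=\int\mu_Jw_Jf-\langle E\mu_J,(I-E)Ew_J\rangle,\\
\int\mu'w'f-\int\mu_Jw_Jf&=\int(\mu'-\mu_J)(w'-w_J)f=O(h^s).
\end{align*}
By \eqref{eq:E}, replacing $u,v$ by $\mu_J,w_J$ in a high term changes it by $O(k_{j_0}^{-s/d}\Delta^2)$. Hence the absolute bias is at most
\begin{equation}\label{eq:bias}
Ch^s+Ck_{j_0}^{-s/d}\Delta^2\log^2n+\sum_{\rm high}|T_{ij}|,\qquad
T_{ij}=\int\nabla_i\mu_J\,\nabla_jw_J\,(f-f_{ij}).
\end{equation}
In both versions of the estimator, \eqref{eq:tay} gives
\begin{equation}\label{eq:basic}
|T_{ij}|\le Ck_i^{-\alpha/d}k_j^{-\beta/d}\Delta .
\end{equation}

The remaining arguments use only the means, variances and spatial independence of $\hat F^Y$ and $\hat F^T$. They are symmetric in $\mu$ and $w$, so we assume $\alpha\ge\beta$.

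\begin{lemma}\label{le:refit}
With probability $1-O(n^{-2})$, every refitted pair satisfies
\[
|T_{ij}|\le Cn^\epsilon k_i^{-a}\min\big\{k_j^{-b}\Delta_j,\ k_j^{-b}\Delta_i+\Delta^{3/2}(k_i/n)^{1/4}\big\}.
\]
\end{lemma}

\begin{proof}
Let $g_0=\nabla_jw_J$ and $\delta=P_j(f-f_{ij})$. Then $\|g_0\|_\infty\le\gamma_j$ and
\[
|T_{ij}|\le Ck_i^{-a}\|P_i(g_0\delta)\|_1 .
\]
The operator $\gamma_j^{-2}\mathcal W^*\mathcal W$ meets the conditions of Proposition~\ref{pr:fit}(b) at level $i$. Therefore
\begin{equation}\label{eq:two}
\|\delta\|_2\le C\Delta_j,\qquad\|P_i(\tilde g\delta)\|_2\le C\gamma_j\Delta_i .
\end{equation}
This gives the first bound in the lemma.

For the second, note that $g_1=\EE\hat g=\nabla_j(I-E)(w_J+\bar w)$ is bounded and that $\nabla_j\bar w=0$. By \eqref{eq:E}, $\|g_1-g_0\|_2\le C\Delta$. For an admissible triple we have $\|\delta_1\|_Q,\|\delta_2\|_Q\le C\omega$, so $|\cB_{g_1}-\cB_{g_0}|\le C\Delta$.

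The $Z_Q$ are independent because $i<j$, and their average has mean $\cB_{g_1}$. Each coefficient of $P_i(\hat g\delta_1)$ on $Q$ has mean $O(\omega)$ and variance $O(\omega^2k_i/n)$. Hence $\EE Z_Q^2\le C(1+k_i/n)^2$. Clipping changes the mean by at most $C(1+k_i/n)(H_n/k_i)^{1/2}$. Bernstein's inequality gives a deviation of the same order for all triples at once, with probability $1-O(n^{-3})$. Since $g_0$ is a candidate for $\tilde g$,
\begin{equation}\label{eq:tau}
|\cB_{\tilde g}-\cB_{g_0}|\le C\tau^2,\qquad \tau^2=n^{2\epsilon}\Delta(k_i/n)^{1/2},
\end{equation}
on all admissible triples.

Now hold the data fixed. Since $\delta$ lies in the convex hull of $\mathcal A_j-\mathcal A_j$, sampling gives independent random $\delta_1,\delta_2\in\cD$ with mean $\delta$. By Hoeffding's inequality for each coefficient, each is within $C_0\Delta$ of $\delta$ in supremum norm with probability at least $1-n^{-2}$. Fix one such realization as $\delta_0$. Average \eqref{eq:tau} over $\delta_1,\delta_2$ and use bilinearity. Inadmissible triples contribute $O(\Delta^{-2}n^{-2})=O(\tau^2)$, so
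\[
\cB_{g_0}(\delta,\delta)\le\cB_{\tilde g}(\delta,\delta)+C\tau^2 .
\]
Finally, $\omega\ge\Delta$ and $\|\omega\|_2\le C\Delta$. By Cauchy--Schwarz and \eqref{eq:two},
\[
\|P_i(g_0\delta)\|_1\le\|\omega\|_2\,\cB_{g_0}(\delta,\delta)^{1/2}\le C(\gamma_j\Delta_i+\Delta\tau).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:up}}

Write $k_i=h^{p-d}$ and $k_j=h^{q-d}$, and put
\begin{equation}\label{eq:D}
D=(d/2+s+e-\kappa)/4 .
\end{equation}
Then $\Delta\asymp h^D$ and $n/k\asymp h^{L-e}$. High pairs satisfy $p,q\ge0$ and $p+q\le L-3e+O(\epsilon)$. After division by $h^s$, the middle term of \eqref{eq:bias} and the bound \eqref{eq:basic} are powers of $h$. Up to $O(\epsilon)$, their exponents are
\begin{equation}\label{eq:exps}
2D-(a+b)(L-e)\qquad\text{and}\qquad D-ap-bq .
\end{equation}

For (i), use the basic estimator with $e=0$. Then $D>\rho$, and both exponents are bounded away from zero. For small $\epsilon$ the bias is $O(h^s)$.

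For (iii), we may assume $\kappa\ge\kappa_0$. Use the basic estimator with $e=e_\kappa$, so that $D=a(L-3e)>0$. The second exponent is at least $-O(\epsilon)$. The first is nonnegative by \eqref{eq:win}. Since $\epsilon$ is arbitrary, (iii) follows.

For (ii), we may assume $\kappa_0\le\kappa<\kappa_*$. Use the refitted estimator with $e=0$. Here $2s_-<\rho$, so $b<a/4$. The condition $\kappa<\kappa_*$ reads
\begin{equation}\label{eq:Dstar}
D>\max\Big\{\frac23(\rho+s_-),\ \frac{\rho+4as_-}{1+2a}\Big\}.
\end{equation}
In particular $D>(a+b)L/2$. This makes the first exponent in \eqref{eq:exps} positive, and also the second when $p\le q$.

For $p>q$, put $\theta=\kappa/(4d)$. Since $\kappa_0/d\ge1/2-a+4a^2>4a/3$, we have $\theta>a/3>b$. The three terms in Lemma~\ref{le:refit} have exponents
\begin{gather*}
G_1=D-ap-bq+\theta q,\qquad G_2=D-ap-bq+\theta p,\\
G_3=\tfrac32D-ap-s_--(L-p)/4 .
\end{gather*}
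We always have $G_2\ge D-2\rho/3>0$. If $p<D/a$, then $G_1>0$. On $D/a\le p\le L$, the affine function $G_3$ has endpoint values
\[
\frac{(1+2a)D-\rho-4as_-}{4a}\qquad\text{and}\qquad\frac32D-\rho-s_- .
\]
Both are positive by \eqref{eq:Dstar}. Thus $\max\{G_1,\min(G_2,G_3)\}$ has a positive minimum on the triangle $0\le q\le p$, $p+q\le L$. For small $\epsilon$ the bias is again $O(h^s)$.\qed

\section{Proofs of the Lower Bounds}

We use three standard facts.
\begin{itemize}
\item[(F1)] If $\sigma$ has independent uniform signs and $A$ is symmetric with $\|A\|\le c$, then $\EE\exp(\sigma^\top A\sigma)\le\exp(\tr A+C\|A\|_F^2)$ (Rudelson and Vershynin, 2013).
\item[(F2)] A polynomial $X$ of degree $m$ in such signs satisfies $\PP(|X|>t\|X\|_2)\le\exp(-c_mt^{2/m})$ for $t\geq C_m$ (O'Donnell, 2014, Chapter 9).
\item[(F3)] If a channel $X\to V$ with binary input has output densities $p_\pm$, then $I(H;V)\le I(H;X)\int(\sqrt{p_+}-\sqrt{p_-})^2$ for every Markov chain $H\to X\to V$ (Polyanskiy and Wu, 2017).
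\end{itemize}

\subsection{A Low-Rank Random Field}

Fix $e\in(0,L/3)$, a dyadic $h\asymp n^{-2/(d+2s+2e)}$, and $D$ as in \eqref{eq:D}, now possibly negative. Index the $k=h^{-d}$ cells of side $h$ by $i=(i_1,\dots,i_d)$. Take distinct sets $S_1,\dots,S_T$ of size $\kappa$, with $T\le d$, that contain coordinate $1$ and cover all coordinates. For independent uniform signs $\sigma_{jl}(\cdot)$, an integer $r\le n$ and $I\subset\{1,\dots,r\}$, set
\[
\tau_l(i)=\prod_{j=1}^T\sigma_{jl}(i_{S_j}),\qquad y^I=r^{-1/2}\sum_{l\in I}\tau_l,\qquad y=y^{\{1,\dots,r\}} .
\]
Because the sets cover all coordinates, $\EE\tau_l\tau_l^\top$ is the identity. Write $y^I=\sL_I\sigma_1$, where the matrix $\sL_I$ depends only on the signs with $j\ge2$ and $l\in I$. Put
\[
K=h^{\kappa-d},\quad\Lambda=(\log n)^{2d},\quad\Theta=K/r+\Lambda\sqrt K,\quad\Gamma=r^{-1}\sum_l\tau_l\tau_l^\top .
\]
Let $G_I=\{\|\sL_I\|^2\le\Theta\}$. A fixed fraction of the cells will be called active. Let $G$ be the event that $G_{\{1,\dots,r\}}$ holds and
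\[
\max_i|y_i|\le\Lambda,\qquad\max_{i\ne i'}|\Gamma_{ii'}|\le\Lambda/\sqrt r,\qquad\operatorname*{average}_{i\ \rm active}y_i^2\ge\tfrac12 .
\]
Then $G\subset G_I$ for all $I$.

We claim that $\PP(G)\ge1/13$. For the full index set, $\sL^\top\sL$ is block diagonal with $r\times r$ blocks. Its diagonal entries equal $K/r$, and the other entries in a block have second moment $K/r^2$. By (F2), a union bound and Gershgorin's theorem, the first three conditions hold with probability tending to one. Since $\EE y_i^4\le3$, the last holds with probability at least $1/12$ by the Paley--Zygmund inequality.

\begin{lemma}\label{le:quad}
Let $\Theta\|A\|\le c$ for a small constant $c$. Primes denote an independent copy.
\begin{enumerate}
\item[(a)] For symmetric $A$, $\ \EE\one_{G_I}\exp\{(y^I)^\top Ay^I\}\le\exp\{(\tr A)_++C\Theta\|A\|_F^2\}$.
\item[(b)] $\EE\one_{G_I}\one_{G'_{I'}}\exp\{(y^I)^\top A(y')^{I'}\}\le\exp(C\|A\|_F^2)$.
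\item[(c)] Partition the cells into groups of size $\ell$, and write $i\sim i'$ for distinct cells in one group. Let $z_i=y_iy_i'$. If $0\le\theta\ell\Lambda^2\Theta\le c$, then
\[
\EE\one_G\one_{G'}\exp\Big(\theta\sum_{i\sim i'}z_iz_{i'}\Big)\le\exp\{C\Lambda^4\theta^2k\ell(1+\Theta/r)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\|\sL\|^2\le\Theta$, then $\|\sL^\top A\sL\|_F^2\le\Theta\tr(\sL^\top A^2\sL)$. So (F1) gives
\[
\EE_\sigma\exp(\sigma^\top\sL^\top A\sL\sigma)\le\exp\tr\{\sL^\top(A+C\Theta A^2)\sL\}.
\]
Let $\mathcal P_j$ set to zero the entries $(i,i')$ with $i_{S_j}\ne i'_{S_j}$. It preserves the trace and does not increase either norm. Define $A_0=A$ and $A_j=\mathcal P_j(A_{j-1}+C\Theta A_{j-1}^2)$.

Integrating $\sigma_1$ on $G_I$ leaves the exponent $r^{-1}\sum_{l\in I}\tau_l^\top A_1\tau_l$. Drop the indicator. The summands are independent. Each $r^{-1/2}\tau_l$ is linear in $\sigma_{jl}$, with squared operator norm $K/r\le\Theta$. Integrating $\sigma_2,\dots,\sigma_T$ in turn therefore replaces $A_1$ by $A_T$. This matrix is diagonal, so the final exponent is $(|I|/r)\tr A_T$. Each step at most doubles both norms and adds $C\Theta\|A_{j-1}\|_F^2$ to the trace.

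(b) Integrating $\sigma_1$ leaves a quadratic form in $(y')^{I'}$ with matrix $A'=\frac12A^\top\sL_I\sL_I^\top A$. This matrix is positive semidefinite, and $\Theta\|A'\|\le c^2$ on $G_I$. Part (a) bounds the next expectation by $\exp(C\tr A')$. Now $2\tr A'=\EE_{\sigma_1}(y^I)^\top AA^\top y^I$. Apply Jensen's inequality and (a) again.

(c) The exponent is $y^\top Ay$ with $A_{ii'}=\theta y'_iy'_{i'}\one\{i\sim i'\}$. On $G'$, we have $\|A\|\le\theta\ell\Lambda^2$ and $\|A\|_F^2\le\theta^2k\ell\Lambda^4$. Split
\[
y^\top Ay=r^{-1}\sum_{l\ne l'}\tau_l^\top A\tau_{l'}+r^{-1}\sum_l\tau_l^\top A\tau_l ,
\]
and treat the two parts separately by Cauchy--Schwarz. The first is the average of $4(y^I)^\top Ay^{I^c}$ over all subsets $I$. Since $y^I$ and $y^{I^c}$ are independent, Jensen's inequality and (b) apply.

The second equals $(y')^\top A''y'$ with $A''_{ii'}=\theta\Gamma_{ii'}\one\{i\sim i'\}$. This matrix has trace zero and norm at most $\theta\ell$. On $G$, $\|A''\|_F^2\le\theta^2k\ell\Lambda^2/r$. Apply (a).
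\end{proof}

\subsection{The Prior}

Choose $p,\vartheta\ge0$ with
\begin{equation}\label{eq:par}
p<L-3e,\qquad D':=ap-\vartheta>\max(D,0).
\end{equation}
Group the cells into dyadic cubes $Q$ of $\ell\asymp h^{-p}$ cells each. For the rest of the proof, with $c_0$ small, set
\[
\Delta=h^{D'},\quad r=\lfloor c_0\Delta^{-2}\rfloor,\quad\eta=\frac{h^{s_+}\ell^a}{\Lambda^2},\quad\gamma=\frac{h^{s_-}}\Lambda,\quad\nu=\frac{h^\vartheta}{2\Lambda},\quad\chi=\one\{\vartheta>0\}.
\]
Draw $y$ conditionally on $G$. Draw independent uniform signs $H$ and $\xi_Q$, and write $\xi_i=\xi_Q$ for $i\in Q$. Given these, draw independent signs $\zeta_i$ with means $\nu\xi_iy_i$. Put $U_i=\xi_iy_i/(1+\nu\xi_iy_i\zeta_i)$. Then
\begin{equation}\label{eq:U}
\EE(U_i\mid y,\xi)=\xi_iy_i,\qquad\EE(U_i\zeta_i\mid y,\xi)=0,\qquad|\chi U_i-\xi_iy_i|\le\Lambda h^\vartheta .
\end{equation}

Take nonzero smooth functions $\phi,\varphi$ with integral zero and compact support in $(0,1)^d$. Let $\phi$ be a product of univariate functions bounded by one, and let $\varphi=1$ on a fixed dyadic subcube. Write $\phi_i,\varphi_Q$ for their copies on cells and cubes. The copies of that subcube form a product set $O$, whose cells are the active ones. Define
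\begin{gather*}
g_1=\Delta\sum y_i\phi_i,\quad g_2=H\eta\sum\xi_Q\varphi_Q,\quad g_3=\gamma\sum\zeta_i\phi_i,\quad g_4=H\eta\Delta\sum U_i\phi_i,\\
f=1+\one_Og_1,\qquad g_+=g_2+\chi\one_Og_4,\qquad g_-=\one_Og_3 .
\end{gather*}
Put $(\mu,w-1)=(g_+,g_-)/f$ if $\alpha\ge\beta$, and $(\mu,w-1)=(g_-,g_+)/f$ otherwise. Outcomes take the values $\pm1$. Both $f$ and $wf$ are densities.

\paragraph{Smoothness and separation.} We have
\[
\frac{g_+}f=g_2+H\eta\Delta\sum_{i\ \rm active}(\chi U_i-\xi_iy_i)\frac{\phi_i}{1+\Delta y_i\phi_i}.
\]
Here $\eta=o\{(h\ell^{1/d})^{s_+}\}$, and by \eqref{eq:U} the coefficients in the sum are $o(h^{s_+})$. So $g_+/f$ has H\"older norm $o(1)$ of order $s_+$. Similarly, $g_-/f$ has norm $o(1)$ of order $s_-$. Since $\int g_\pm=0$,
\[
\mu_{CT}=\int\frac{g_+g_-}f=\frac{H\eta\Delta\gamma}k\sum_{i\ \rm active}\zeta_i(\chi U_i-\xi_iy_i)\int\frac{\phi^2}{1+\Delta y_i\phi}.
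\]
Given $y$ and $\xi$, the variables $\zeta_i(\chi U_i-\xi_iy_i)$ are independent, have means $-\nu y_i^2$ and are bounded by $2\nu\Lambda^2$. By the definition of $G$ and Chebyshev's inequality,
\begin{equation}\label{eq:sep}
-H\mu_{CT}\ge ch^s\Lambda^{-4},
\end{equation}
both in expectation and with probability tending to one.

\paragraph{Reduction to $\cG_\kappa$.} The density $f$ need not belong to $\cG_\kappa$. We show that the worst-case risk of any estimator over the model is nevertheless at least its risk at $(f,w,\mu)$.

By the product structure, $\one_O\sum_i\tau_l(i)\phi_i=\prod_jg_{jl}(x_{S_j})$ with $|g_{jl}|\le1$. Let $\theta=(\Delta\sqrt r)^{1/T}$. Then $f$ is the average of the functions
\[
\prod_j\{1+\theta\varepsilon_jg_{jl}(x_{S_j})\}
\]
over $l$ and over sign vectors $\varepsilon$ with product one. Cut the first coordinate into $N$ equal intervals. On each interval use one of these functions, chosen independently and uniformly, and call the result $f^\circ$. Every $S_j$ contains coordinate $1$, so $f^\circ/\int f^\circ\in\cG_\kappa$ for small $c_0$. Keep $\mu$ and multiply $w$ by $\int f^\circ/\int wf^\circ$, which is close to one. The resulting law belongs to the model.

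Fix $n$ and let $N\to\infty$. The integrals of $f^\circ$, $wf^\circ$ and $\mu wf^\circ$ converge in probability to their values under $f$. At a sample with distinct first coordinates, the choices at the sample points are eventually independent. Hence the product of likelihood and squared error, averaged over the choices, converges to its value at $(f,w,\mu)$. Fatou's lemma proves the claim. It therefore suffices to bound Bayes risks under the prior.

\subsection{An Information Bound}

Let $N_1,\dots,N_4$ be conditionally independent Poisson processes on $[0,1]^d\times\{\pm\}$, with intensities $n(1/4\pm4g_j)$. We observe $N_4$ only if $\chi=1$. All $g_j$ are uniformly $o(1)$. By thinning, superposing and adding points of known intensity, we can produce independent Poisson processes with intensities $nf(1+\mu)$, $nf(1-\mu)$ and $2nfw$. They supply the two samples, except on an exponentially unlikely event that is independent of the parameters.

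On $Q$, the law of $N_2$ depends only on $H\xi_Q$. On cell $i$, the law of $N_3$ depends only on $\zeta_i$. The squared Hellinger distances of these channels are at most
\[
\iota=Cn\eta^2\ell/k=o(1),\qquad\iota'=Cn\gamma^2/k=o(1).
\]
Apply (F3) to one channel at a time, conditionally on all other observations. The information about $H$ does not decrease if $N_2$ and $N_3$ are replaced by revealing each $H\xi_Q$ with probability $\iota$ and each $\zeta_i$ with probability $\iota'$.

More generally, given $H=1$, suppose we observe $N_1$, each $\xi_Q$ with probability $\pi$, each $\zeta_i$ with probability $\pi'$, and $m$ conditionally independent copies of $N_4$. Let $\Psi(\pi,\pi',m)$ be the Kullback--Leibler divergence of these data from a reference law. Under the reference law all components are independent, revealed signs are uniform and intensities equal $n/4$.

The function $\Psi$ is nondecreasing and convex in each argument. For $\pi$ and $\pi'$, the divergence is an increasing supermodular function of the revealed set, because conditional entropy is submodular. For $m$, the increments are nonnegative and nondecreasing, by exchangeability and convexity of the divergence. Also $\Psi(1,0,0)=\Psi(0,0,0)$.

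The pair $(N_1,\zeta)$ is independent of $H$, and the two values of $H$ are symmetric. The chain rule therefore gives
\begin{equation}\label{eq:info}
\mathcal I:=I(H;\text{observed processes})\le\Psi(\iota,\iota',\chi)-\Psi(0,\iota',0).
\end{equation}

Put $t_0=n\Delta^2/k$, so that $t_0\ell\le1$. Both $t_0K/r$ and $t_0^2K$ are $O(h^{4(D'-D)})$. Hence
\begin{equation}\label{eq:small}
t_0\Theta\le C\Lambda h^{2(D'-D)} .
\end{equation}

\begin{lemma}\label{le:kl}
Suppose that $m\le\eta^{-2}$, $\bar t\ge\max(t_0,\pi'\nu^2)$, $\pi\bar t\le t_0$ and $\bar t^2\ell\le t_0$. Then
\[
\Psi(\pi,\pi',m)\le\Lambda^C\{1+kt_0^2+k\bar t^3+k\ell\bar t^4\Theta/r\}.
\]
\end{lemma}

\begin{proof}
Let $c_1=128\int\phi^2$ and $t_1=c_1m\eta^2t_0$. The divergence is at most the logarithm of the second moment of the likelihood ratio. For two independent draws from the prior, that moment is
\[
\EE\Big[\exp\Big(c_1t_0\sum z_i\Big)\prod_Q(1+\pi\xi_Q\xi_Q')\prod_i(1+\pi'\zeta_i\zeta_i')\exp(t_1U_iU_i')\Big].
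\]
Put $t_*=\pi'\nu^2+t_1\le C\bar t$. By \eqref{eq:U}, the average of the $i$th factor over $\zeta_i,\zeta_i'$ is
\[
1+t_*\xi_i\xi_i'z_i+O(\Lambda^4t_0^2)\le\exp\{t_*\xi_i\xi'_iz_i-t_*^2z_i^2/2+C\Lambda^6(\bar t^3+t_0^2)\}.
\]
Next average over $\xi_Q\xi_Q'$, using $\cosh x+\pi\sinh x\le\exp(\pi x+x^2/2)$. The terms $z_i^2$ cancel. The second moment is thus at most
\[
13^2\exp\{C\Lambda^6k(\bar t^3+t_0^2)\}\ \EE\one_G\one_{G'}\exp\Big\{(c_1t_0+\pi t_*)\sum z_i+\frac{t_*^2}2\sum_{i\sim i'}z_iz_{i'}\Big\},
\]
where $y,y'$ are now unconditioned. Apply Cauchy--Schwarz, then Lemma~\ref{le:quad}(b) with a multiple of the identity, and Lemma~\ref{le:quad}(c). Their conditions follow from \eqref{eq:small}. Finally, $k\ell\bar t^4\le kt_0^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:low}}

It suffices to prove risk bounds $ch^{2s}\Lambda^{-8}$, since a slight decrease of $e$ absorbs the logarithms. Write $\approx$ for equality up to constants and powers of $\Lambda$. Put
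\[
t=\iota'\nu^2\approx h^{L-e+2s_-+2\vartheta},\qquad
\Omega=\frac{\iota t}{t_0}\approx\frac{h^{-2e}r\ell}{kt_0},
\]
and note that $t_0\approx h^{L-e+2D'}$. Then
\begin{equation}\label{eq:Om}
\Omega\approx h^{d/2+s-e-p-4D'},\qquad\Omega kt_0^2\approx h^{L-3e-p}.
\end{equation}
Both exponents are positive, by \eqref{eq:par} and $4D'<4\rho<2s$. When $\vartheta=0$, we have $t_0/\nu^2\le1$. Lemma~\ref{le:kl} with $\bar t=t_0$ then gives
\begin{equation}\label{eq:Psi0}
\Psi_0:=\Psi(1,t_0/\nu^2,0)\le\Lambda^C(1+kt_0^2),\qquad\Omega\Psi_0\to0 .
\end{equation}

For (i) and (ii), the inequality $e<e_\kappa$ says that $a(L-3e)>D$. So \eqref{eq:par} holds with $\vartheta=0$ and $p$ slightly below $L-3e$.

\paragraph{Part (i).} Here $\mu f=\one_Og_3$, and all covariates can be generated from $N_1,N_2$. The pairs $(y,N_1)$ and $(H\xi,N_2)$ are independent, so
\[
\EE(H\zeta_i\mid N_1,N_2)=\nu\,\EE(H\xi_i\mid N_2)\,\EE(y_i\mid N_1).
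\]
By Pinsker's inequality and (F3), $\EE\{\EE(H\xi_i\mid N_2)\}^2\le2\iota$. The derivative of $\Psi(1,\cdot,0)$ at zero is the sum over $i$ of the expected divergence of the law of $\zeta_i$ given $(N_1,\xi)$ from the uniform law. Convexity and Pinsker's inequality give
\[
\frac{t_0}2\sum_i\EE\{\EE(y_i\mid N_1)\}^2\le\Psi_0 .
\]
Let $\mathcal X_j$ denote all covariates except $X_j$. It can be generated from $N_1,N_2$ on an event that has probability at least $1/2$ and is independent of the parameters. Therefore
\[
n\,\EE\|\EE(H\mu f\mid\mathcal X_j)\|_2^2\le2n\,\EE\|\EE(H\mu f\mid N_1,N_2)\|_2^2\le C\Omega\Psi_0\to0 .
\]

Let $\sum W_jY_j$ have finite Bayes risk $R^2$. We may average out any randomization, which does not increase the risk. The conditional variance of the outcomes gives $\EE\sum W_j^2\le2R^2$. Also,
\[
\EE\Big(H\sum_jW_jY_j\Big)=\sum_j\EE\int W_j(x,\mathcal X_j)\,\EE\{H\mu(x)f(x)\mid\mathcal X_j\}\,dx .
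\]
Since $f\ge1/2$, Cauchy--Schwarz shows that this is $o(R)$. Hence $R\ge|\EE H\mu_{CT}|-o(R)$, and \eqref{eq:sep} finishes the proof.

\paragraph{Part (ii).} Since $s_-\ge\rho>D'$, we have $t\le t_0$. Apply convexity in \eqref{eq:info}, first in $\pi$ and then in $\pi'$. Using $\Psi(0,\iota',0)\ge\Psi(1,0,0)$, we get
\begin{equation}\label{eq:weak}
\mathcal I\le\iota\{\Psi(1,\iota',0)-\Psi(1,0,0)\}\le\Omega\Psi_0\to0 .
\end{equation}
Every test of $H$ thus errs with probability tending to $1/2$. By \eqref{eq:sep}, every estimator has Bayes risk at least $ch^{2s}\Lambda^{-8}$.

\paragraph{Part (iii).} Let $D^*=\rho-\lambda(\rho-2s_-)_+>0$. At $e=0$, the condition $\kappa>\kappa_*$ says that $D<D^*$. Start from
\[
(p,\vartheta)=\begin{cases}(D^*/a,\ 0)&\text{if }2s_-\ge\rho\text{ or }a\le1/4,\\(L,\ \rho-D^*)&\text{otherwise.}\end{cases}
\]
In both cases $p\le L$ and $D'=D^*$. Substitution gives
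\begin{equation}\label{eq:hide}
L-p+4s_-+4\vartheta\ge2D' .
\end{equation}
Decrease $p$ slightly, and then take $e>0$ small. Now \eqref{eq:par} holds, and \eqref{eq:hide} holds with slack greater than $e$. The latter gives $t^2\ell\le t_0$.

If $\vartheta>0$, then $t/t_0\approx\Omega/\eta^2\approx h^{-D^*}$ at the starting values. After the small changes we still have $t>t_0$ and $\eta^2\le\Omega$.

If $t\le t_0$, then $\vartheta=0$ and \eqref{eq:weak} applies. Otherwise put $\pi=t_0/t\ge\iota$ and $m=\lfloor\eta^{-2}\rfloor$. In \eqref{eq:info}, add and subtract $\Psi(\iota,\iota',0)$. Convexity and monotonicity give
\[
\mathcal I\le\frac\chi m\Psi(\iota,\iota',m)+\frac\iota\pi\Psi(\pi,\iota',0)\le3\Omega\,\Psi(\pi,\iota',m).
\]
Apply Lemma~\ref{le:kl} with $\bar t=t$. Its first two terms are handled by \eqref{eq:Om}. For the other two, $t^2\ell\le t_0$ and \eqref{eq:small} give
\begin{align*}
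\Omega kt^3&\le\Lambda^Ch^{-2e}rt\le\Lambda^Ch^{L-2\rho-3e},\\
\Omega k\ell t^4\Theta/r&\le\Lambda^Ch^{-2e}t_0\Theta\le\Lambda^Ch^{2(D'-D)-2e}.
\end{align*}
Since $L>2\rho$, both exponents are positive for small $e$. Thus $\mathcal I\to0$, and we conclude as in part (ii).\qed

\medskip
The same comparison gives the known bound $R_n\ge cr_n(0)$ in our two-sample model. Take $e=0$, $f=1$, $\mu=cHh^\alpha\sum\zeta_i\phi_i$ and $w=1+ch^\beta\sum\zeta_i\phi_i$, with uniform signs. Then $H\mu_{CT}\asymp h^s$. After the erasure comparison, $H$ is disclosed only if both $H\zeta_i$ and $\zeta_i$ are revealed for some $i$. This has probability $O(c^4n^2h^{2s}/k)=O(c^4)$.

\section{Proofs of the Corollaries}

In Corollary~\ref{co:gap}, $\kappa_0<\kappa_*$ forces $b<a/4$. Hence
\[
e_\kappa<\frac{4\lambda aL}{1+12a}<\frac L9<\frac{3L}{19}<\frac{a-b}{5a-b}L .
\]
So \eqref{eq:win} holds, and Theorems~\ref{th:up} and \ref{th:low}(i) give both rates.

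For Corollary~\ref{co:univ}, we find the infima of the critical orders. First,
\[
\kappa_0/d=\tfrac12-a+4a^2+b(1+4a)>\tfrac7{16},
\]
and the bound is approached at $\beta=d/8$ as $\alpha\to0$. This gives (ii). If $\alpha=\beta$, then $\kappa_0=\kappa_*=d/2+8\alpha^2/d$, which gives (iii).

For (i), every $\lambda'\in[0,\lambda]$ satisfies
\[
\kappa_*/d\ge\tfrac12+a-2(1-\lambda')a(1-2a)+b\{1+4a(1-\lambda')-8\lambda'\}.
\]
If $a\ge1/10$, take $\lambda'=1/6$. The right side is then at least $\frac12-\frac23a+\frac{10}3a^2\ge\frac7{15}>2\sqrt3-3$. If $a<1/10$, take $\lambda'=\lambda$. The right side becomes
\[
\frac32(1+2a)+\frac2{1+2a}-3+b\,\frac{1-10a}{1+2a}>2\sqrt3-3 .
\]
At $1+2a=2/\sqrt3$, the ratio $\kappa_*/d$ tends to $2\sqrt3-3$ as $b\to0$. This number is irrational, so it never equals $\kappa/d$. Theorems~\ref{th:up}(ii) and \ref{th:low}(iii) complete the proof.\qed

\section*{References}
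\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\item Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. \emph{Econometrica} 71.
\item Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.
\item Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\item McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.
\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
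\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item Park (2026). Work on the expected conditional covariance under rough design, cited as reported in arXiv:2612.45279, Section 1.1.2.
\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}.
\item Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}. Springer.
\item Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3.
\item Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. \emph{Annals of Statistics} 45.
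\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability} 18.
\item Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics} 48.
\item Vandermeulen, R. A., Tai, W. M. and Aragam, B. (2024). Dimension-independent rates for structured neural density estimation. arXiv:2411.15095.
\item Yu, R. and Wang, S. (2020). Treatment effects estimation by uniform transformer. arXiv:2008.03738.
\item Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. \emph{Journal of the American Statistical Association} 110.
\end{list}

\end{document}
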